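# Activation Functions and the Strongest Interactions in Large Random Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Restricted Boltzmann Machine (RBM) induces interactions of many orders among its $\{0,1\}$ visible units. We ask which order is strongest in a single large machine with $N$ visible units, $M$ hidden units and independent zero-mean Gaussian weights of variance $g^2/M$, with $g$ fixed. Suppose that $M=o(N^2)$ and that the activation function is nonlinear and grows slower than any exponential, as Step and ReLU do. We prove that, with probability tending to one, the mean squared interaction is largest at order $(2/3+o(1))N$, where it equals $(4/3)^{N+o(N)}$. For Lipschitz activation functions and $M\le N^2/\log^8N$, we also determine its exponential rate at every order proportional to $N$. In contrast, for the Exponential activation function and $N^{2/3}\le M\le N^2$, it decreases at every order. This reverses the ranking of activation functions observed in small machines.

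## 1 Introduction

The nonlinearity of single units shapes the distributions that a neural network can represent. In RBMs this effect can be written down exactly, because summing over the hidden layer leaves a model of interacting binary variables. Linear hidden units give the pairwise Hopfield model [3], and explicit expressions for higher-order couplings are available for nonlinear units [2, 4]. Bulso and Roudi [2] used Marcinkiewicz's theorem to argue that any nonlinearity produces interactions of all orders. That argument gives no information on their size.

Di Sarra and Roudi [1] studied the size of the interactions in ensembles with Gaussian weights. They call a model *decaying* if its mean squared interaction decreases with the order. They obtained exact moments for Linear and Exponential units, and a small-fluctuation expansion for Step and ReLU units. Together with simulations of small machines, these results suggest that weak weights always give decaying models, and that only the Exponential readily escapes this behavior as the weights grow. Related work on the effective order of ridge functions [5] concerns orthogonal decompositions, whose coefficients are different quantities.

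The expansions in [1, 2] hold the order fixed, whereas the definition of decay involves all orders up to $N$. This leaves a natural question: where is the strongest order when $N$ is large? We find a single answer for all nonlinear activation functions of subexponential growth. It lies at two thirds of the visible layer, for every $g>0$. The Exponential is indeed exceptional, but in the opposite direction.

Section 2 defines the model. Section 3 gives the profile of the interactions across orders and the mechanism behind it. Section 4 treats the Exponential case and the scale at which decay stops. We discuss the scope of the results in Section 5 and prove them in the Appendix.

## 2 Restricted Boltzmann Machines

We consider visible units $v_i\in\{0,1\}$ and hidden units $z_\mu$ with a common prior $\rho$, which includes the hidden bias. Visible biases affect only the first order and are set to zero. We assume that

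$$\mathcal Z(q)=\int e^{qz}\,\rho(dz)$$

is finite for all real $q$, so that $\mathcal Z$ is entire, and we put $K=\log\mathcal Z$ on the real line. The *activation function* is $K'$, the mean of a hidden unit that receives input $q$.

We call $K'$ *nonlinear* if it is not affine, and *subexponential* if $\log(1+|K'(q)|)=o(|q|)$ as $|q|\to\infty$. The following units are nonlinear, subexponential and Lipschitz:

- Step units, with $\rho$ supported on $\{0,1\}$;
- ReLU units, with $\rho$ a Gaussian restricted to $z\ge0$;
- any unit with a bounded, non-degenerate prior.

Exponential units have a Poisson prior and $K(q)=e^{-c}(e^q-1)$, so they are not subexponential.

### 2.1 RBMs as interaction models

Write $\tau_uF(q)=F(q+u)$ and $\Delta_u=\tau_u-1$. The visible marginal is proportional to $\exp\sum_S I_S\prod_{i\in S}v_i$, where [2]

$$I_S=\sum_{\mu=1}^M\Delta_S^\mu K(0),\qquad \Delta_S^\mu=\prod_{i\in S}\Delta_{w_{i\mu}}. \tag{1}$$

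Following [1], we measure the strength of order $s$ in a single machine by

$$\overline{I_s^2}=\binom Ns^{-1}\sum_{|S|=s}I_S^2,$$

and call the model *decaying* if $\overline{I_{s+1}^2}<\overline{I_s^2}$ for all $1\le s<N$.

The weights are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma=g/\sqrt M$. Throughout, $\rho$ and $g>0$ are fixed and $N\to\infty$. The number $M\ge1$ may be fixed or may grow. Ensemble averages are denoted by $\langle\cdot\rangle$, and "with high probability" means with probability tending to one.

## 3 Statistics of high-order interactions

### 3.1 A universal profile

For $0\le\beta\le1$ define

$$\Psi(\beta)=(2-\beta)\log(2-\beta)-(1-\beta)\log\big(4(1-\beta)\big). \tag{2}$$

This function vanishes at both ends, and $\Psi'(\beta)=\log\frac{4(1-\beta)}{2-\beta}$. Its unique maximum is therefore $\Psi(2/3)=\log(4/3)$.

**Theorem 1.** *Let the activation function be nonlinear and subexponential, and let $M=o(N^2)$. With high probability:*

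*(a) $\frac1N\log\overline{I_s^2}\le\Psi(s/N)+o(1)$, uniformly over $1\le s\le N$;*

*(b) for each fixed $\beta\in(0,1)$, some order $s=\beta N+o(N)$ satisfies $\frac1N\log\overline{I_s^2}\ge\Psi(\beta)-o(1)$.*

*Consequently, with high probability the model is non-decaying, every order that maximizes $\overline{I_s^2}$ equals $(2/3+o(1))N$, and*

$$\max_s\overline{I_s^2}=\Big(\frac43\Big)^{N+o(N)},\qquad \sum_SI_S^2=\Big(\frac{1+\sqrt5}2\Big)^{2N+o(N)}.$$

For the units used in practice, the order in (b) can be prescribed.

**Theorem 2.** *Let the activation function be nonlinear and Lipschitz, and let $M\le N^2/\log^8N$. For every deterministic sequence of orders with $s/N\to\beta\in(0,1)$,*

$$\frac1N\log\overline{I_s^2}\to\Psi(\beta)\quad\text{in probability}.$$

The limit does not depend on the activation function, the hidden bias, $g$ or $M$.

### 3.2 Origin of the profile

A Fourier component $e^{i\omega q}$ of $K$ contributes $\prod_{i\in S}(e^{i\omega w_{i\mu}}-1)$ to Eq. (1). Put $y_i=4\sin^2(\omega w_{i\mu}/2)$. The squared moduli of these contributions have the generating function

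$$\sum_St^{|S|}\prod_{i\in S}y_i=\prod_i(1+ty_i).$$

When $\omega\sigma$ is large, the phases $\omega w_{i\mu}$ are nearly uniform modulo $2\pi$. The product is then close to $e^{N\ell(t)}$ on the exponential scale, where

$$\ell(t)=\frac1{2\pi}\int_0^{2\pi}\log\Big(1+4t\sin^2\frac x2\Big)dx=2\log\frac{1+\sqrt{1+4t}}2 .$$

The map $t\mapsto\beta_t\equiv t\ell'(t)=1-(1+4t)^{-1/2}$ is a bijection from $(0,\infty)$ to $(0,1)$. Writing $H$ for the binary entropy, direct substitution gives

$$\Phi(\beta)\equiv\inf_{t>0}\,[\ell(t)-\beta\log t]=\Psi(\beta)+H(\beta). \tag{3}$$

For $0<\beta<1$ the infimum is attained where $\beta_t=\beta$. Dividing by $\binom Ns=e^{NH(s/N)+o(N)}$ gives the profile in Eq. (2).

This computation is only a guide. A proof must show that $K$ contains enough high frequencies, and that their contributions do not cancel, either among themselves or between hidden units. The frequencies come from a complex zero of $\mathcal Z$, which is supplied by the following classical result.

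**Ostrovskii's theorem** ([6]; see also [7]). *An entire characteristic function $\phi$ that has no zeros and satisfies $\log^+\log|\phi(q)|=o(|q|)$ belongs to a Gaussian law, possibly degenerate.*

Since $|\mathcal Z(q)|\le e^{K(\operatorname{Re}q)}$, every nonlinear subexponential unit has such a zero. We show that this forces frequencies well above $1/\sigma$ to be present with amplitude at least $e^{-o(N)}$. That cost is negligible against $e^{N\ell(t)}$, which explains the universality.

## 4 Decaying and non-decaying interaction models

For Exponential units $\mathcal Z$ has no zeros, and the behavior is the opposite.

**Theorem 3.** *Let the activation function be Exponential, and let $N^{2/3}\le M\le N^2$. With high probability,*

$$\overline{I_{s+1}^2}\le4\sigma\,\overline{I_s^2}\qquad\text{for all }1\le s<N.$$

*In particular, the model is decaying with high probability.*

Thus, for $M$ proportional to $N$ and any fixed $g>0$, the fraction of decaying models tends to one for Exponential units and to zero for Step and ReLU units. The change is caused by orders that small machines do not have.

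**Proposition 4.** *Let the activation function be nonlinear and subexponential.*

*(a) There is $C\ge1$, depending only on $\rho$, such that $\langle I_S^2\rangle\le M^2(Cs\sigma)^{2s}$ whenever $1\le|S|=s\le1/\sigma$.*

*(b) If $N'\le N$ and $M=o(N'^2)$, then with high probability $\max_{s\le N'}\overline{I_s^2}\ge(4/3)^{N'-o(N')}$.*

For $2\le s\le\sqrt M/(2Cg)$, the bound in (a) is at most $(Cgs)^4\,2^{4-2s}$. Exponential growth therefore sets in on the scale $s\sim\sqrt M$. Part (a) also shows that Theorem 1 fails if $M/N^2$ is a large enough constant.

## 5 Discussion

In the ensembles studied here, slow growth of a nonlinear activation function forces a non-decaying model. The Exponential lies at the growth threshold of Ostrovskii's theorem, and its exceptional behavior is fragile. Restricting a Poisson unit to $z\le z_{\max}$, for any fixed $z_{\max}\ge1$, puts it under Theorems 1 and 2.

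The results are asymptotic. They do not conflict with the simulations of [1], where decaying models were counted at $N=5$ and $M=500$. Nor do they conflict with the transition found there for Exponential units, which occurs at weights of order one. They do show that the estimate $\overline{I_{s+1}^2}/\overline{I_s^2}\propto g^2/M$ in [1] is not uniform in $s$ for Step and ReLU units.

Our statements concern the coefficients of the $\{0,1\}$ representation. For Step and ReLU units the log-probabilities are only polynomially large, so the large coefficients cancel almost completely when summed. A non-decaying model in this sense need not be hard to approximate by a low-order one. We have not treated weights with nonzero mean or trained weights.

## Appendix

### A. Notation and analytic preliminaries

In Appendices A–E the hypotheses of Theorem 1 hold and $N$ is large. Then $N\sigma\to\infty$ and $\sigma\le g$. Define

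$$R=2N\sigma,\qquad A=N+\max_{|q|\le R+2}|K'(q)|,\qquad \epsilon=\Big(\frac{\log A}N\Big)^{1/5}+(N\sigma)^{-1/3}.$$

Subexponential growth gives $\log A=o(N)$, so $\epsilon\to0$. Also

$$\epsilon^5N\ge\log A,\qquad \frac1{\epsilon\sigma}\le\epsilon^2N. \tag{4}$$

The parameter $t$ ranges over a fixed compact subset of $(0,\infty)$. Constants $c,C$ depend only on this set, on $\rho$ and on $g$. We write

$$X\lesssim Y\quad\text{for}\quad X\le e^{C\epsilon^2N}Y.$$

Fixed powers of $N$, $M$, $A$ and $1/\sigma$ are all $\lesssim1$.

**Lemma 1.** *(i) If $A_0\ge1$ and $|K'|\le A_0$ on $[x-1,x+1]$, then $K$ extends holomorphically to $|q-x|\le1/(12A_0)$, and $|K(q)-K(x)|\le1$ there.*

*(ii) If $K'$ is Lipschitz, there is $d>0$ such that, for every real $x$, $K$ extends holomorphically to $|q-x|\le d$, and $|K(q)-K(x)-(q-x)K'(x)|\le1$ there.*

*Proof.* Let $\mathbb E_x$ refer to the tilted law $e^{xz}\rho(dz)/\mathcal Z(x)$. In case (i), $\mathbb E_xe^{\pm z/A_0}\le e$. By convexity, for $|u|\le1/(12A_0)$,

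$$|\mathbb E_xe^{uz}-1|\le\tfrac1{12}\mathbb E_xe^{|z|/A_0}\le\tfrac12.$$

Now take the logarithm. In case (ii), apply the same argument to $z-K'(x)$, using $\mathbb E_xe^{|z-K'(x)|}\le2e^{\sup K''/2}$. ∎

We use standard cutoff functions (see [8]). For an interval $J$, a width $a>0$ and an integer $k\ge2$, let $\chi_{J,a,k}$ be the indicator of $J$ convolved with $k$ uniform densities on $[-a/k,a/k]$.

**Lemma 2.** *If $F$ is holomorphic and $|F|\le B$ within distance $2a$ of $J$, then for real $x$*

$$\Big|\int\chi_{J,a,k}(q)F(q)e^{ixq}dq\Big|\le B\,(|J|+2a)\min\Big\{1,\Big(\frac{2k}{a|x|}\Big)^k\Big\}.$$

*Proof.* The cutoff is supported within distance $a$ of $J$, and its $j$-th derivative is at most $(k/a)^j$ for $j\le k$. By Cauchy's estimate and Leibniz's rule, the $k$-th derivative of the product is at most $B(2k/a)^k$. Integrate by parts $k$ times. ∎

Let $\chi=\chi_{[-R-1,R+1],\,1/(24A),\,N}$ and $K_0=\chi K$, so that $K_0=K$ on $[-R,R]$. With $\widehat F(\xi)=\int F(q)e^{-i\xi q}dq$, Lemmas 1 and 2 give

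$$|\widehat K_0(\xi)|\le A^4\min\{1,(48NA/|\xi|)^N\}.$$

Hence

$$\int(1+|\xi|)|\widehat K_0|\,d\xi\lesssim1,\qquad \int_{|\xi|>A^3}(1+|\xi|)|\widehat K_0|\,d\xi\le N^{-N/2}. \tag{5}$$

In the Lipschitz case the same bounds hold for $\chi K(\cdot+iy)$, uniformly in $|y|\le d/2$.

Finally, with $r=1-e^{-\ell(t)/2}\in(0,1)$ we have $1+4t\sin^2(x/2)=e^{\ell(t)}|1-re^{ix}|^2$. Expanding the logarithm gives, for $w\sim\mathcal N(0,\sigma^2)$,

$$\Big\langle\log\Big(1+4t\sin^2\frac{\omega w}2\Big)\Big\rangle=\ell(t)-2\sum_{l\ge1}\frac{r^l}l\,e^{-l^2\omega^2\sigma^2/2}. \tag{6}$$

### B. The upper bound

Fix one hidden unit, with weights $w_j$, and write $\Delta_S$ for its difference operators. Let $n$ and $t$ be deterministic, with $N/2\le n\le N$. Define

$$f(q)=\big(t^{|S|/2}\Delta_SK_0(q)\big)_{S\subset[n]},\qquad G=e^{n\ell(t)/2}.$$

Let $\tilde f$ be the same vector with $K$ in place of $K_0$. A subscript, as in $f_s$, restricts the vector to sets of size $s$. All vector norms are Euclidean.

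**Lemma 3.** *The following hold with probability $1-o(N^{-2})$.*

*(i) $f(q)=\tilde f(q)$ for real $|q|\le N\sigma$.*

*(ii) $\|f(q)\|+\|f'(q)\|\lesssim G$ for all real $q$.*

*(iii) In the Lipschitz case, $\|\tilde f(q)\|\lesssim G$ for $|\operatorname{Re}q|\le N\sigma$ and $|\operatorname{Im}q|\le d/2$.*

*Proof.* With probability $1-e^{-cN}$ we have $\sum_j|w_j|\le N\sigma$, which gives (i). On this event

$$P(\omega)=\sum_{j\le n}\log\big(1+4t\sin^2(\omega w_j/2)\big)$$

is $CN$-Lipschitz. By Eq. (6), its mean is at most $n\ell(t)$. Apply Hoeffding's inequality on a grid of mesh $1/N$ in $[-A^3,A^3]$. It gives $P\le n\ell(t)+2\epsilon^2N$ on the whole interval, except with probability $A^5e^{-c\epsilon^4N}$. This is $o(N^{-2})$ by Eq. (4).

Fourier inversion and Minkowski's inequality give

$$\|f(q)\|+\|f'(q)\|\le\int(1+|\omega|)\,|\widehat K_0(\omega)|\,e^{P(\omega)/2}\,d\omega .$$

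Now use Eq. (5), with the trivial bound $P\le CN$ for $|\omega|>A^3$. For (iii), replace $K_0$ by $\chi K(\cdot+i\operatorname{Im}q)$. ∎

*Proof of Theorem 1(a).* Take $n=N$ and apply Lemma 3 to all $M\le N^2$ hidden units. For each fixed $t$, with high probability,

$$\sum_St^{|S|}I_S^2\lesssim e^{N\ell(t)}. \tag{7}$$

By compactness, finitely many values of $t$ approximate the infimum in Eq. (3) to any given accuracy, uniformly on $[0,1]$. Since $\binom Ns\ge e^{NH(s/N)}/(N+1)$, the claim follows. ∎

### C. A single hidden unit attains the bound at some input

Put $\alpha=\epsilon/(8\sigma)$ and $k=\lceil C_1\epsilon^2N\rceil$. The constant $C_1$ is chosen at the end of this appendix, and no constant appearing before that choice depends on it.

The function $\theta=\chi_{[-\alpha,\alpha],\alpha,k}$ is even and supported in $[-2\alpha,2\alpha]$. Its translates by $2\alpha\mathbb Z$ sum to one. We can therefore split $K_0'$ into frequency blocks,

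$$K_0'=\sum_{\omega\in2\alpha\mathbb Z}K_\omega,\qquad K_\omega(q)=\frac1{2\pi}\int i\xi\,\widehat K_0(\xi)\,\theta(\xi-\omega)\,e^{i\xi q}d\xi .$$

**Lemma 4.** *There are $\omega\in[1/(\epsilon\sigma),2A^3]$ and $q_0\in[-1,1]$ such that $|K_\omega(q_0)|\gtrsim1$.*

*Proof.* Let $F$ be the sum of the blocks with $|\omega|<1/(\epsilon\sigma)$. It is entire. By Eqs. (4) and (5), $|F|\lesssim1$ on any fixed disc. The same is then true of the entire function

$$W=\mathcal Z'-F\mathcal Z .$$

By Ostrovskii's theorem, $\mathcal Z$ has a zero $\zeta$, of some multiplicity $p$. Then $W^{(p-1)}(\zeta)=\mathcal Z^{(p)}(\zeta)\ne0$, whatever $F$ is. Cauchy's estimate gives $\max_{|q|\le|\zeta|+1}|W|\ge c$.

Apply the two-constants theorem in the disc $|q|<|\zeta|+2$ slit along $[-1,1]$. For a fixed $\kappa\in(0,1)$ it gives

$$c\le\Big(\max_{[-1,1]}|W|\Big)^\kappa e^{C\epsilon^2N}.$$

On $[-1,1]$ we have $W=\mathcal Z\cdot(K_0'-F)$, so $\max_{[-1,1]}|K_0'-F|\gtrsim1$. By Eq. (5), the blocks with $|\omega|>2A^3$ contribute at most $N^{-N/2}$ in total. The number of remaining blocks is $\lesssim1$, so one of them is $\gtrsim1$ at some point of $[-1,1]$. Since $K_{-\omega}=\overline{K_\omega}$ on the real line, we may take $\omega>0$. ∎

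Fix this deterministic $\omega$. Put $h=\pi/\omega\le\pi\epsilon\sigma$ and $\delta=\tau_{h/2}-\tau_{-h/2}$.

**Lemma 5.** *There is a constant $C_2$ with the following property. With high probability there is an integer $s'$ with $|s'-n\beta_t|\le\epsilon N$ such that, for every $0\le m\le N$, some real $q_*$ satisfies*

$$|q_*|\le C_2\epsilon N\sigma,\qquad \|\delta^mf_{s'}(q_*)\|\gtrsim2^mG .$$

*Proof.* We select sets $S$ for which $\Delta_S$ can be inverted near the frequency $\omega$, and show that the inverse is almost local.

**Step 1: typical sets.** Put $x_j=\omega w_j/2$ and $y_j=4\sin^2x_j$. Call $j\le n$ *regular* if $|w_j|\le(\sigma/\epsilon)|\sin x_j|$. An irregular index satisfies

$$|\sin x_j|<\epsilon|w_j|/\sigma. \tag{8}$$

Given the weights, form a random set $S$ by including each regular $j$ independently with probability $ty_j/(1+ty_j)$. The Fourier multiplier of $\Delta_S$ is $p_S(\xi)=\prod_{j\in S}(e^{i\xi w_j}-1)$. A set $S$ of regular indices is drawn with probability

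$$t^{|S|}|p_S(\omega)|^2/Q,\qquad Q=\prod_{j\text{ regular}}(1+ty_j).$$

By Eq. (8), $\log Q\ge P(\omega)-4t\epsilon^2\sum_jw_j^2/\sigma^2$. Since $\omega\sigma\ge1/\epsilon$, Eq. (6) and Chebyshev's inequality give $Q\gtrsim G^2$ with high probability.

Define

$$X=\frac{p_S'(\omega)}{p_S(\omega)}=\frac12\sum_{j\in S}w_j(i+\cot x_j),\qquad Y=\sum_{j\in S}\frac{w_j^2}{\sin^2x_j}.$$

Under the joint law of the weights and $S$, each of $|S|$, $X$ and $Y$ is a sum of $n$ i.i.d. terms. We estimate their moments.

- Applying $t\partial_t$ to Eq. (6) and using Eq. (8) shows that $|S|$ has mean $n\beta_t+O(\epsilon^2N)$. Its variance is at most $N$.
- The imaginary part of $X$ has mean zero by symmetry. For the real part, note that $\frac{ty_j}{1+ty_j}w_j\cot x_j=\partial_\omega\log(1+ty_j)$. By Eq. (6) this has mean $O(\epsilon\sigma)$. For irregular $j$ its modulus is at most $4t\epsilon w_j^2/\sigma$, so removing these indices changes the mean by $O(\epsilon\sigma)$.
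- Inclusion probabilities are at most $4t\sin^2x_j$. Thus the mean of $Y$ and the variance of $X$ are at most $4tN\sigma^2$. Each term of $Y$ is at most $\sigma^2/\epsilon^2$, so $Y$ has variance at most $4tN\sigma^4/\epsilon^2$.

Since $\epsilon^2N\to\infty$, Chebyshev's inequality shows that, with joint probability tending to one,

$$\big||S|-n\beta_t\big|\le\epsilon N,\qquad |X|\le C\epsilon N\sigma,\qquad Y\le CN\sigma^2. \tag{9}$$

So, with high probability over the weights, Eq. (9) has conditional probability at least $1/2$. Choosing the most likely size, we obtain $s'$ and a family $\mathcal S$ of $s'$-sets of regular indices, all satisfying Eq. (9), such that

$$\sum_{S\in\mathcal S}t^{s'}|p_S(\omega)|^2\gtrsim G^2. \tag{10}$$

**Step 2: the multiplier near $\omega$.** Let $S\in\mathcal S$, and let $\xi$ be complex with $|\xi-\omega|\le3\alpha$. For $j\in S$, regularity gives $|(\xi-\omega)w_j/2|\le|\sin x_j|/4$. Hence $|\sin(\xi w_j/2)|\ge|\sin x_j|/2$. It follows that $p_S$ has no zeros in this disc, and that

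$$|(\log p_S)''(\xi)|=\Big|\sum_{j\in S}\frac{w_j^2}{4\sin^2(\xi w_j/2)}\Big|\le Y.$$

Taylor's formula and Eq. (9) then give $|p_S(\xi)|\gtrsim|p_S(\omega)|$.

The multiplier of $\delta$ is $2i\cos((\xi-\omega)h/2)$, and $|(\xi-\omega)h|\le2\epsilon^2$. Therefore the multiplier $p_{S,m}$ of $\delta^m\Delta_S$ satisfies $|p_{S,m}(\xi)|\gtrsim2^m|p_S(\omega)|$ throughout the disc.

**Step 3: inversion.** Define

$$\phi_S(x)=\frac1{2\pi}\int\frac{i\xi\,\theta(\xi-\omega)}{p_{S,m}(\xi)}e^{i\xi x}d\xi,$$

so that $K_\omega=\phi_S*(\delta^m\Delta_SK_0)$. Lemma 2 and Step 2 give

$$2^m|p_S(\omega)|\,|\phi_S(x)|\lesssim\bar\phi(x)\equiv\min\{1,(2k/(\alpha|x|))^k\}.$$

Evaluate the convolution at $q_0$, multiply by $2^mt^{s'/2}|p_S(\omega)|$, and take the Euclidean norm over $S\in\mathcal S$. Lemma 4, Eq. (10) and Minkowski's inequality yield

$$2^mG\lesssim\int\bar\phi(q_0-q)\,\|\delta^mf_{s'}(q)\|\,dq. \tag{11}$$

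Let $L=2ek/\alpha$. This is at most $CC_1\epsilon N\sigma$, and hence at most $N$ for large $N$. We have $\int_{|x|>L}\bar\phi\le2Ne^{-k}$. Also $\|\delta^mf_{s'}\|\lesssim2^mG$ everywhere, by Lemma 3.

Now choose $C_1$ large compared with the implied constants in this bound and in Eq. (11). Then the region $|q-q_0|>L$ carries at most half of the integral in Eq. (11). So $\|\delta^mf_{s'}(q_*)\|\gtrsim2^mG$ for some $|q_*|\le L+1$. Since $\epsilon N\sigma\ge1$, the lemma follows. ∎

### D. Proof of Theorem 1(b)

Lemma 5 concerns the input $q_*$, whereas Eq. (1) is evaluated at zero. We use a few additional visible units to supply this input, by a second-moment argument of the kind used for random subset sums [9].

Choose $t$ with $\beta_t=\beta$. Set aside $m=\lceil\epsilon N\rceil$ pairs $(j^+,j^-)$ of visible units, and a further group $V$ of $\lceil C_3\epsilon N\rceil$ units, with $C_3$ a large constant. Label the remaining units $1,\dots,n$. Apply Lemmas 3 and 5 to the first hidden unit, with a single factor $\delta$.

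We obtain $s'$ and $q_*$ with $\|f_{s'}(q_*+h/2)-f_{s'}(q_*-h/2)\|\gtrsim G$. Since $\|f'\|\lesssim G$, there are intervals $J_\pm$ centered at $q_*\pm h/2$, of common length $\lambda$ with $1\lesssim\lambda\le\sigma$, and a number $G'\gtrsim G$, such that

$$\|f_{s'}(q)-f_{s'}(q')\|\ge2G'\qquad(q\in J_+,\ q'\in J_-).$$

Consequently:

$(*)$ For every vector $\mathbf a$, the inequality $\|f_{s'}+\mathbf a\|\ge G'$ holds throughout at least one of $J_+$ and $J_-$.

For a set $T$ of reserved units put $w_\mu(T)=\sum_{j\in T}w_{j\mu}$. Expanding $\prod_{j\in T}(1+\Delta_{w_{j\mu}})$ gives, for $S\subset[n]$,

$$\sum_\mu\Delta_S^\mu K(w_\mu(T))=\sum_{T'\subset T}I_{S\cup T'}. \tag{12}$$

For $\nu\in\{\pm1\}^m$, let $T_\nu$ contain the member $j^{\nu_j}$ of each pair. Then $w_1(T_\nu)=\bar w+\sum_j\nu_ju_j$, where the half-differences $u_j$ are independent $\mathcal N(0,\sigma^2/2)$ variables, independent of $\bar w$.

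With high probability $|\bar w|\le\epsilon N\sigma$. With high probability $V$ also contains at least $(C_2+1)\epsilon N$ weights $w_{j1}$ in each of $[\sigma,2\sigma]$ and $[-2\sigma,-\sigma]$. Adding these one at a time gives $T_0\subset V$ with $|w_1(T_0)+\bar w-q_*|\le2\sigma$.

Condition on everything except the $u_j$. For $T=T_0\cup T_\nu$, consider the vector indexed by $|S|=s'$ whose entries are $t^{s'/2}$ times Eq. (12). It equals $\tilde f_{s'}(w_1(T))+\mathbf a_\nu$, where $\mathbf a_\nu$ comes from the other hidden units and is now fixed. By $(*)$, its norm is at least $G'$ on the event $E_\nu$ that $\sum_j\nu_ju_j$ falls in a certain fixed interval of length $\lambda$ inside $[-3\sigma,3\sigma]$.

Put $p=\lambda/\sqrt{\pi m\sigma^2}$. Then $\Pr(E_\nu)=(1+o(1))p$, uniformly in $\nu$. If $\varrho=\nu\cdot\nu'/m\ne\pm1$, the bivariate Gaussian density gives

$$\Pr(E_\nu\cap E_{\nu'})\le p^2(1-\varrho^2)^{-1/2}.$$

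The last factor is at most $\sqrt m$, and $|\varrho|\le m^{-1/4}$ for all but a fraction $2e^{-\sqrt m/2}$ of the pairs. The pairs with $\varrho=\pm1$ contribute $O(2^mp)$ to the second moment of $\sum_\nu\mathbf 1_{E_\nu}$. Moreover $2^mp\to\infty$, because $p\gtrsim1$ and $m\gg\epsilon^2N$. The second moment is therefore $(1+o(1))(2^mp)^2$, and some $E_\nu$ occurs with high probability.

By Eq. (12) and the triangle inequality, some $T'\subset T$ then satisfies

$$\sum_{S\subset[n],\,|S|=s'}I_{S\cup T'}^2\ge4^{-|T|}t^{-s'}G'^2\ge e^{N\Phi(\beta)-o(N)}.$$

This proves (b), with $s=s'+|T'|$.

Parts (a) and (b) at $\beta=2/3$ give the location and height of the maximum. A decaying model has its maximum at $s=1$, so the model is non-decaying. The formula for $\sum_SI_S^2$ follows from Eq. (7) at $t=1$ and from (b) at $\beta=\beta_1$, where $\Phi(\beta_1)=\ell(1)$. ∎

### E. Proof of Theorem 2

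The upper bound is Theorem 1(a). For the lower bound we must supply the input $q_*$ while keeping the order fixed. This is possible because $\Delta_u-\Delta_{u'}=\tau_u-\tau_{u'}$.

We use Cartan's minimum modulus theorem [10, Ch. I, Thm. 11]. *If $\varphi$ is holomorphic in $|z|\le2e$, $\varphi(0)=1$ and $0<\eta<1$, then*

$$\log|\varphi(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z|\le2e}|\varphi|$$

*for all $|z|\le1$ outside a family of discs whose radii sum to at most $4\eta$.*

**Choice of units.** Here $\log A=O(\log N)$ and $N\sigma\ge g\log^4N$, so $\epsilon\log N\to0$. Set aside two groups $V^\pm$, each of $\lceil C_4\epsilon N\log N\rceil$ visible units, with $C_4$ large. Label the remaining units $1,\dots,n$. Choose $t$ by

$$n\beta_t=s-(2C_2+1)\epsilon N.$$

Then $\beta_t\to\beta$, so $t$ stays in a compact set that can be fixed in advance.

Apply Lemmas 3 and 5 to the first hidden unit, and put $m=s-s'$. Then $2C_2\epsilon N\le m\le(2C_2+2)\epsilon N$. Take $q_*$ from Lemma 5 for the power $\delta^{m+1}$, so that $|q_*|\le m\sigma/2$. Define

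$$\lambda=\frac{\sigma}m\min\Big\{\frac12,\frac d{14g}\Big\},\qquad u_j^\pm=\frac{q_*-h/2}m+\Big(j-\frac{m+1}2\Big)\lambda\pm\frac h2\quad(1\le j\le m).$$

The cells $[u_j^\pm,u_j^\pm+\lambda)$ lie in $[-2\sigma,2\sigma]$, and cells with the same sign are disjoint. A Gaussian weight falls in a given cell with probability at least $c/m$. So, with high probability, every cell contains a weight $w_{i1}$ with $i$ in the group of the same sign. Call the first such unit $j^\pm$.

Condition on the first $n$ weights of this hidden unit, on the cell (if any) occupied by each reserved weight, and on all other hidden units. Write the selected weights as $u_j^\pm+\lambda x_j^\pm$. The vector $x\in[0,1]^{2m}$ has density at most $e^{Cm\lambda/\sigma}\le C$.

**An analytic function of the selected weights.** Define

$$F(x)=\prod_{j=1}^m\big(\tau_{u_j^++\lambda x_j^+}-\tau_{u_j^-+\lambda x_j^-}\big)\tilde f_{s'}(0).$$

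With $T_\nu$ defined from the pairs $(j^+,j^-)$ as in Appendix D, Eq. (1) gives

$$F(x)+\mathbf a=t^{s'/2}\Big(\sum_\nu\nu_1\cdots\nu_m\,I_{S\cup T_\nu}\Big)_{S\subset[n],\,|S|=s'}, \tag{13}$$

where $\mathbf a$ is fixed by the conditioning. Every interaction on the right has order exactly $s$. By Lemma 3(iii), $F$ is holomorphic and $\|F\|\lesssim2^mG$ for complex $x$ with $\max|x_j^\pm|\le7$.

Let $x^1\in[0,1]^{2m}$ have all coordinates equal to $h/(m\lambda)=O(\epsilon)$. Then

$$F(0)=\delta^mf_{s'}(q_*-h/2),\qquad F(x^1)=\delta^mf_{s'}(q_*+h/2).$$

By Lemma 5, one of the two points $x^*\in\{0,x^1\}$ satisfies $\|F(x^*)+\mathbf a\|\gtrsim2^mG$.

**From one point to most points.** We restrict $F$ to rays, as in [11]. A uniform point of the cube can be written as $x^*+z(x'-x^*)$, where $x'$ lies on the boundary and $z\in[0,1]$ is independent of $x'$, with density $2mz^{2m-1}\le2m$. For fixed $x'$ put

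$$\varphi(z)=\frac{\big(F(x^*+z(x'-x^*))+\mathbf a\big)\cdot\big(F(x^*)+\mathbf a\big)}{\|F(x^*)+\mathbf a\|^2}.$$

Then $\varphi(0)=1$. On $|z|\le2e$ we have $|\varphi-1|\le2\sup\|F\|/\|F(x^*)+\mathbf a\|\lesssim1$. Cartan's theorem with $\eta=N^{-2}$ shows that, except with probability $O(m/N^2)$,

$$\|F(x)+\mathbf a\|\ge e^{-C\epsilon^2N\log N}\,2^mG .$$

By Eq. (13), some $\nu$ satisfies $\sum_SI_{S\cup T_\nu}^2\ge t^{-s'}G^2e^{-o(N)}=e^{N\Phi(\beta)-o(N)}$. Dividing by $\binom Ns$ completes the proof. ∎

### F. Proof of Proposition 4

(a) For one hidden unit, put $W=\sum_{j\in S}|w_j|$. Repeated integration gives

$$|\Delta_SK(0)|\le\prod_{j\in S}|w_j|\,\max_{|q|\le W}|K^{(s)}(q)|.$$

Since $|K'(q)|\le Ce^{|q|}$, Lemma 1(i) bounds the maximum by $s!\,(Ce^W)^s$. For $s\sigma\le1$ we have $\langle w^2e^{2s|w|}\rangle\le C\sigma^2$. Thus $\langle(\Delta_SK(0))^2\rangle\le(Cs\sigma)^{2s}$. Summing over hidden units with the triangle inequality gives (a).

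(b) By Eq. (1), $I_S$ depends only on the weights of the units in $S$. Hence $\sum_{s\le N'}\overline{I_s^2}$ is the average of the same quantity over all submachines with $N'$ visible units. Each submachine satisfies Theorem 1 with the same probability $1-o(1)$. By Markov's inequality, with high probability at least half of them do. The sum is then at least $(4/3)^{N'-o(N')}$, and so is its largest term. ∎

### G. Proof of Theorem 3

The factor $e^{-c}$ cancels from all ratios, so we omit it. Put $x_{i\mu}=e^{w_{i\mu}}-1$ and $x_\mu^S=\prod_{i\in S}x_{i\mu}$. Then $I_S=\sum_\mu x_\mu^S$, as in [2]. We have $\sigma\le gN^{-1/3}$ and

$$\gamma_1\equiv\langle x\rangle\sim\sigma^2/2,\qquad\gamma_2\equiv\langle x^2\rangle\sim\sigma^2.$$

We treat three ranges of orders.

**Orders $12\le s\le N-13$.** With high probability, all $|x_{i\mu}|\le\sigma\log N$. Condition on absolute values satisfying this bound.

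The density of $x$ is proportional to $(1+x)^{-1}\exp(-\log^2(1+x)/2\sigma^2)$. So the signs are independent, with means $O(\sigma\log^3N)$. For $\mu\ne\nu$, the signs of the products $x_{i\mu}x_{i\nu}$ have means $m_i=O(\sigma^2\log^6N)$. Their joint density relative to fair signs has second moment $\prod_i(1+m_i^2)\le2$.

Let $X_\mu=(x_\mu^S)_{|S|=s}$ and $P_\mu(S)=(x_\mu^S)^2/\|X_\mu\|^2$. Let $\cos_{\mu\nu}$ be the cosine of the angle between $X_\mu$ and $X_\nu$. Under fair signs, $\cos_{\mu\nu}^2$ has mean $\sum_SP_\mu(S)P_\nu(S)$. By Cauchy–Schwarz, the true conditional mean of $|\cos_{\mu\nu}|$ is at most $(2\sum_SP_\mu(S)P_\nu(S))^{1/2}$.

Independence of the hidden units and exchangeability of the visible units give $\langle\sum_SP_\mu(S)P_\nu(S)\rangle=\binom Ns^{-1}$. Since $NM^2\binom N{12}^{-1/2}\to0$, Markov's inequality shows that, with high probability, $\sum_{\mu\ne\nu}|\cos_{\mu\nu}|\le1/2$ for all $12\le s\le N-12$ simultaneously. For these orders,

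$$\tfrac12V_s\le\overline{I_s^2}\le\tfrac32V_s,\qquad V_s=\binom Ns^{-1}\sum_{|S|=s}\sum_\mu(x_\mu^S)^2.$$

Also $V_{s+1}\le(\sigma\log N)^2V_s$. The required ratio is therefore at most $3\sigma^2\log^2N\le4\sigma$.

**A small-ball bound.** Only 23 ratios remain, so we can treat each separately. We use [12, Thm. 1.2]: *if independent real variables have densities at most $B$, then any linear combination with unit coefficient vector has density at most $\sqrt2B$.* The density of $x$ is at most $C/\sigma$. Hence, for any fixed $a\in\mathbb R^M$,

$$\Pr\Big(\Big|\sum_\mu a_\mu x_{i\mu}\Big|<\sigma^{4/3}\|a\|\Big)\le C\sigma^{1/3}. \tag{14}$$

**Orders $s\le11$.** Fix $S$ of size $s$ and $i\in S$. By Chebyshev's inequality, $\sum_\mu(x_\mu^{S\setminus i})^2\ge M\sigma^{2s-2}/2$ with high probability. Eq. (14) then gives $I_S^2\ge M\sigma^{2s+2/3}/2$ with high probability. By Markov's inequality this holds for at least half of the sets $S$, so $\overline{I_s^2}\ge M\sigma^{2s+2/3}/4$. On the other hand,

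$$\big\langle\overline{I_{s+1}^2}\big\rangle=M\gamma_2^{s+1}+M(M-1)\gamma_1^{2s+2}\le CM\sigma^{2s+2}.$$

Thus $\overline{I_{s+1}^2}\le M\sigma^{2s+5/3}$ with high probability, and the ratio is at most $4\sigma$.

**Orders $s\ge N-12$.** For $i\ne j$, let $U$ range over the $(s-1)$-sets avoiding $i$ and $j$. Put

$$A_{ij}=\sum_UI_{U\cup\{i,j\}}^2,\qquad B_{ij}=\sum_UI_{U\cup\{i\}}^2,\qquad D_{ij}=\sum_{U,\mu}(x_\mu^U)^2.$$

Condition on the weights of all visible units other than $i$ and $j$. The mean of $A_{ij}$ is at most $(\gamma_2^2+M\gamma_1^4)D_{ij}\le C\sigma^4D_{ij}$.

Apply Eq. (14) to each $U$, and then Markov's inequality with weights $\sum_\mu(x_\mu^U)^2$. This gives $B_{ij}\ge\sigma^{8/3}D_{ij}/2$, except with probability $C\sigma^{1/3}$. Call the pair $(i,j)$ *bad* if $A_{ij}>\sigma B_{ij}$. By the two estimates, each pair is bad with probability at most $C\sigma^{1/3}$.

Counting how often each set occurs gives

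$$\frac{\overline{I_{s+1}^2}}{\overline{I_s^2}}=\frac{\sum_{i\ne j}A_{ij}}{\sum_{i\ne j}B_{ij}},\qquad \max_{i\ne j}A_{ij}\le\frac{\sum_{i\ne j}A_{ij}}{s(s+1)}.$$

If the ratio exceeds $2\sigma$, the bad pairs carry at least half of $\sum A_{ij}$, so there are at least $s(s+1)/2$ of them. By Markov's inequality this has probability at most $CN^2\sigma^{1/3}/s^2\to0$. ∎
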